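# Horizon-Independent Tracking Orders for Warm-Started Multiperiod Optimal Power Flow with Tight Ramp Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the real-time scheme of Kim and Anitescu, which follows a moving horizon of ramp-coupled optimal power flows by shifting the last solution and solving one quadratic program (QP). Let a small number $\delta$ bound the ramp limits and the load change per period. We assume that the exact solutions stay in a compact set on which single-period linear independence and strong second-order conditions hold. For every horizon length and every pattern of binding constraints, we prove that one QP per horizon has tracking error $O(\delta^{7/6})$ and two QPs have error $O(\delta^{7/3})$, with constants independent of the horizon length. The exponent $7/6$ is optimal over the abstract model class. One QP attains $O(\delta^2)$ in every period if, in addition, the ramp limits are of order $\delta$, the planned trajectory has bounded length, and its network and capacity limits switch transversally a bounded number of times.**

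***Index Terms*—multiperiod optimal power flow, ramp constraints, moving horizon, warm-start, strong regularity**

## I. Introduction

A multiperiod AC optimal power flow joins $T$ single-period problems by limits on how fast generators may change their output. These limits matter most after a contingency, when a unit may ramp at full rate for much of the horizon. We use the abstract form of the model from Kim and Anitescu [1]:

$$
\begin{aligned}
\underset{x}{\text{minimize}}\quad&\sum_{t=1}^T f(x_t),\\
\text{subject to}\quad&h(x_t)=d_t,\quad c(x_t)\le0,\\
&p_t\in P,\quad p_t-p_{t-1}\in R,\qquad t=1,\dots,T.
\end{aligned}\tag{1}
$$

Here $x_t=(p_t,v_t)$. The vector $p_t\in\mathbb R^n$ holds the real power of the ramp-limited generators, and $p_0$ is given. The vector $v_t$ holds all other variables, including the output of any balancing unit without a ramp limit. The boxes $P=\prod_g[\underline p_g,\overline p_g]$ and $R=\prod_g[-r_g,r_g]$ have nonempty interiors. The load is $d_t$, and $c$ collects the squared line limits and the bounds on $v_t$. The functions $f,h,c$ are $C^3$ and need not be convex.

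The scheme of [1] shifts the previous solution by one period, appends a new period, and solves one QP. Its main result [1, Proposition 4], which builds on [2], [3], bounds the tracking error by the square of a parameter change. The constants come from strong regularity of the whole horizon, and their dependence on $T$ and $r$ is not estimated. The parameter change also includes the gap between the true and the ramp-tightened bounds of the last period, which is not small when $r$ is small. Faster sampling of a fixed look-ahead window makes $r$ small and $T$ large, so the result gives no rate in that regime.

Other analyses do not cover this regime either. Path-following bounds for variational inequalities [4] and hybrid systems [5] use the regularity constants of a given problem. Na and Anitescu [6] obtain horizon-uniform bounds for controllable problems with equality constraints only. The uniform sensitivity theory of [7] allows inequalities but needs uniform linear independence. That condition fails here, because $j$ consecutive binding ramps have a singular value of order $1/j$.

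In this paper, $\delta$ bounds $|r|$ and the load increments, and regularity is assumed one period at a time. For small $\delta$ we prove three results, with constants independent of $T$.

1. One QP per horizon has error $O(\delta^{7/6})$, and two have error $O(\delta^{7/3})$ (Theorem 1). Ramp and capacity limits may bind together, which [1] excludes, and their multipliers need not be unique.
2. One QP has error $O(\delta^2)$ on each horizon whose solution is transversal in the sense of Section III-C (Theorem 2). The pattern of binding ramps remains arbitrary.
3. Without transversality, no exponent above $7/6$ holds for all models (1) (Theorem 3). The examples are instances of (1), and we do not realize them as AC networks.

Section II analyzes the warm-start, Section III states the tracking bounds, Section IV gives the lower bound, and Section V concludes. All proofs are in the Appendix.

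## II. Warm-start

We write $|\cdot|$ for the Euclidean norm. For a sequence $y$, the norms $\|y\|_1$, $\|y\|_2$, and $\|y\|_\infty$ are those of $(|y_t|)_t$.

### A. KKT conditions and residuals

Let $y=(p,z)$ with $z=(v,\lambda,\mu)$, let $\mathcal C=\{z:\mu\ge0\}$, and put

$$
L=f+\lambda^Th+\mu^Tc,\qquad G^p=\nabla_pL,\qquad G^z=(\nabla_vL,\;d-h,\;-c).
$$

A point $y=(y_1,\dots,y_T)$ *has residual* $\rho=(\rho^p,\rho^z)$ if there are multipliers $\nu,\omega$ such that, for $t=1,\dots,T$,

$$\rho^z_t\in G^z(y_t,d_t)+\mathcal N_{\mathcal C}(z_t),\tag{2a}$$

$$\rho^p_t=G^p(y_t)+\nu_t+\omega_{t-1}-\omega_t,\tag{2b}$$

$$\nu_t\in\mathcal N_P(p_t),\qquad\omega_{t-1}\in\mathcal N_R(p_t-p_{t-1}),\qquad\omega_T=0.\tag{2c}$$

Here $\mathcal N$ is the normal cone, which is empty outside the set. A Karush-Kuhn-Tucker (KKT) point is a point with residual zero.

### B. KKT residual of a shifted point

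The warm-start residuals in [1, Table I] contain a ramp multiplier, which can be of order one however small $\delta$ is. Ramp multipliers do not enter the data of the QP, so the analysis may choose them again. A large terminal multiplier forces a long run of binding ramps, and it can be spread over that run.

**Proposition 1.** *Let $(p,\nu,\omega)$ satisfy (2c), and set $\gamma_t=\omega_t-\omega_{t-1}-\nu_t$. Suppose that $|\gamma_{t+1,g}-\gamma_{t,g}|\le\beta$ for all $t,g$, where $\beta>0$. Then there are $p_{T+1}$, $\nu_{T+1}$, and $\tilde\omega$ satisfying (2c) on $T+1$ periods such that $\tilde\gamma_t=\tilde\omega_t-\tilde\omega_{t-1}-\nu_t$ obeys*

$$
\tilde\gamma_{T+1}=\gamma_T,\qquad\max_{t\le T}|\tilde\gamma_{t,g}-\gamma_{t,g}|\le\beta,\qquad\sum_{t\le T}|\tilde\gamma_{t,g}-\gamma_{t,g}|\le|\gamma_{T,g}|.
$$

We will have $\beta=O(\delta)$. A shift then adds a residual of size $O(\delta)$ in $\|\cdot\|_\infty$ and $O(\delta^{1/2})$ in $\|\cdot\|_2$.

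## III. Approximate methods

### A. Uniform strong regularity

A single-period pair $(y,d)$ satisfying (2a) with $\rho^z=0$ is *regular* if:

- **(R1)** the gradients with respect to $v$ of $h$ and of the active rows of $c$ are linearly independent;
- **(R2)** $\nabla^2_{xx}L$ is positive definite on $\{\zeta:\nabla h^T\zeta=0,\ \nabla c_i^T\zeta=0\text{ whenever }\mu_i>0\}$.

Condition (R1) is condition (i) of [1, Proposition 2], with the bounds on $v$ included in $c$. Condition (R2) is the strong second-order condition for one period without its ramp and capacity limits. It is stronger than the whole-horizon condition of [1].

Fix a compact set $\mathcal K$ of regular pairs. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $f,h,c,\mathcal K$ and on constants named in the statement at hand. Such a $C$ never depends on $T$, $\delta$, $r$, or the horizon index. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

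**Proposition 2.** *There are $\varepsilon,\Lambda>0$, independent of $T$ and $r$, with the following property. Let $y^\circ$ have residual $\rho^\circ$ with $\|\rho^\circ\|_2\le\varepsilon$, and let each $(y_t^\circ,d_t)$ be within $\varepsilon$ of $\mathcal K$. For $\|\rho\|_2\le\varepsilon$ there is a point $y(\rho)$ with residual $\rho$ such that $y(\rho^\circ)=y^\circ$ and*

$$\|y(\rho)-y(\rho')\|_2\le\Lambda\|\rho-\rho'\|_2.$$

*Every $y$ with residual $\rho$ and $\|y-y^\circ\|_\infty\le\varepsilon$ equals $y(\rho)$.*

The *QP at* $\hat y$ is the sequential quadratic programming subproblem with the exact Hessian. Its KKT conditions are (2), with $G=(G^p,G^z)$ linearized at $\hat y_t$. To allow truncated solves, we say that $y$ *solves the QP with residual* $\eta$ if it satisfies these conditions with $\eta$ in place of $\rho$. Equivalently, $y$ has residual $\eta+Q(y)$, where

$$Q_t(y)=G(y_t,d_t)-G(\hat y_t,d_t)-\nabla_yG(\hat y_t,d_t)^T(y_t-\hat y_t).$$

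**Proposition 3.** *There is $\varepsilon_1\in(0,\varepsilon/2)$, independent of $T$ and $r$, with the following property. Let $y^*$ be a KKT point whose pairs $(y_t^*,d_t)$ are within $\varepsilon$ of $\mathcal K$. Let $\|\hat y-y^*\|_2\le\varepsilon_1^2$ and $\|\eta\|_2\le\varepsilon_1^2$. Then exactly one $y^+$ with $\|y^+-\hat y\|_2\le\varepsilon_1$ solves the QP at $\hat y$ with residual $\eta$. It is $2\Lambda$-Lipschitz in $\eta$ in the norm $\|\cdot\|_2$, and*

$$
\begin{aligned}
\|y^+-y^*\|_2&\lesssim\|\hat y-y^*\|_\infty\|\hat y-y^*\|_2+\|\eta\|_2,\\
\|Q(y^+)\|_2&\lesssim\|\hat y-y^*\|_\infty\|\hat y-y^*\|_2+\|y^+-y^*\|_2^2.
\end{aligned}\tag{3}
$$

### B. Tracking with arbitrary active sets

Let $T\ge2$, and let horizon $k$ have loads $d^k$. With forecast revisions $\Delta^k_t=d^k_t-d^{k-1}_{t+1}$ for $t<T$, we assume

$$
|r|\le\delta,\qquad|d^k_{t+1}-d^k_t|\le\delta,\qquad\|\Delta^k\|_\infty\le\delta,\qquad\|\Delta^k\|_2\le\delta^{1/2}.\tag{4}
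$$

The theory in [1] takes $\Delta^k=0$.

The scheme starts from a KKT point $y^0=y^{*,0}$ with $|y^0_{t+1}-y^0_t|\le\delta^{1/3}$. This condition keeps adjacent periods on the same solution branch. Horizon $k\ge1$ starts from the dispatched output $p_0=p_1^{k-1}$ and uses a warm-start with

$$
\hat y^k_t=y^{k-1}_{t+1}\quad(t<T),\qquad|\hat y^k_T-y^{k-1}_T|\le C_0\delta.\tag{5}
$$

The point $y^k$ is the local solution of the QP at $\hat y^k$ with a residual $\eta^k$ satisfying $\|\eta^k\|_2\le\delta$. Both warm-starts of [1] satisfy (5) for a suitable $C_0$. This is immediate for duplication, and Appendix C checks it for the local single-period solve.

**Theorem 1.** *There is $\delta_0>0$, depending only on $f,h,c,\mathcal K,C_0$, such that the following holds for the scheme above with $\delta\le\delta_0$. Let $k\ge1$, and suppose that $(y_t^{*,j},d^j_t)\in\mathcal K$ for all $t$ and all $j<k$. Then the ball $\|y-\hat y^k\|_2\le\varepsilon_1$ contains exactly one KKT point $y^{*,k}$ of horizon $k$ and exactly one QP solution $y^k$ with residual $\eta^k$. They satisfy*

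$$\|y^k-y^{*,k}\|_2\lesssim\delta^{7/6}+\|\eta^k\|_2,$$

*and $y^k$ has a residual obeying the same bound. If two successive QPs are solved exactly in each horizon, then $\|y^k-y^{*,k}\|_2\lesssim\delta^{7/3}$.*

The reference $y^{*,k}$ is the exact solution from the state actually reached. Since $\|\cdot\|_\infty\le\|\cdot\|_2$, the bounds also hold in every period.

### C. Tracking through transversal events

We call the rows of $c$ and the capacity bounds the *single-period limits*. A KKT point $y^*$ is *$N$-transversal* if:

- $r_g\ge\delta/N$ for all $g$, and $\sum_t|y^*_{t+1}-y^*_t|\le N$;
- there is a set $\mathcal E\subset\{0,\dots,T+1\}$ of at most $N$ event times, containing $0$ and $T+1$, such that the set of active single-period limits is constant strictly between consecutive event times;
- each single-period limit has slack or multiplier of magnitude at least $\min\{1,\delta\operatorname{dist}(t,\mathcal E)\}/N$ in period $t$.

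Adjacent periods of a tracked solution in $\mathcal K$ differ by $O(\delta)$, so its length is bounded whenever $T\delta$ is. The number, duration, and degeneracy of the binding ramps are unrestricted.

**Proposition 4.** *Let $y^*$ be an $N$-transversal KKT point with all $(y^*_t,d_t)\in\mathcal K$. Let $y$ have residual $\rho$ for the same data, with $\|\rho\|_\infty\le C_1\delta$ and $\|y-y^*\|_\infty\le C_1\delta^{1/2}$. If $\delta$ is below a threshold independent of $T$, then $\|y-y^*\|_\infty\lesssim\|\rho\|_\infty$.*

**Theorem 2.** *In the setting of Theorem 1, suppose also that $y^{*,k}$ is $N$-transversal and has all its pairs in $\mathcal K$. After $\delta_0$ is reduced depending on $N$, one QP gives*

$$\|y^k-y^{*,k}\|_\infty\lesssim\delta^2+\|\eta^k\|_\infty.$$

Only horizon $k$ has to be transversal. Second order therefore returns at the first transversal horizon after a degenerate one. The constant from our proof grows rapidly with $n$ and $N$.

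## IV. A worst-case example

**Theorem 3.** *For every $a>7/6$ there are a cubic polynomial $f$, affine $h$ and $c$ with $n=4$, and a compact set $\mathcal K$ of regular pairs with the following property. For all large $T$ there are data with $\delta\asymp1/T$ and $\Delta^1=0$ that satisfy the hypotheses of Theorem 1 for $k=1$, and for which one exact QP from any warm-start (5) gives*

$$|p^1_1-p^{*,1}_1|\ge\delta^{a}.$$

The error occurs in the dispatched period, one shift after an exact solve. No capacity bound is active, and linear independence and the strong second-order condition hold for the whole horizon. These conditions thus do not imply a bound $C\delta^2$ with $C$ independent of $T$.

The example has two pairs of generators. The first pair amplifies the effect of the new period to nearly $\delta^{2/3}$ over nearly $\delta^{-1/3}$ periods. The QP leaves a remainder of nearly $\delta^{4/3}$ there. The second pair amplifies that remainder by nearly $\delta^{-1/6}$.

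## V. Conclusion

Under single-period regularity and tight ramp limits, the horizon-independent order of one warm-started QP is exactly $7/6$ over the model class (1). A second QP raises the order to at least $7/3$, and a single QP has second order on transversal horizons. We do not know whether the worst case occurs on a physical network, and we have not bounded the drift between the exact and approximate closed-loop trajectories.

## Appendix

### A. Proof of Proposition 1

We treat one generator and drop the index $g$. If $\gamma_T=0$, repeat $p_T$ and use zero new multipliers. Otherwise we may assume by symmetry that $a=-\gamma_T>0$. If $p_T+r\ge\overline p$, take $p_{T+1}=\overline p$ and $\nu_{T+1}=a$, and extend $\omega$ by zero.

In the remaining case, take $p_{T+1}=p_T+r$, $\nu_{T+1}=0$, and $j=\lceil a/\beta\rceil$. For $\max\{1,T-j+1\}\le t\le T$ we have $\gamma_t\le-a+\beta(j-1)<0$. Since $p_t<\overline p$ implies $\nu_t\le0$,

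$$
p_t<\overline p,\ \ \omega_t\ge0,\ \ \gamma_t<0\quad\Longrightarrow\quad\omega_{t-1}=\omega_t-\nu_t-\gamma_t>0,\ \ p_{t-1}=p_t-r.\tag{6}
$$

By backward induction from $T$, the upper ramp limit binds on entering each of these periods. Hence (2c) holds with

$$\tilde\omega_t=\omega_t+a\big(1-(T-t)/j\big)_+\quad(0\le t\le T),\qquad\tilde\omega_{T+1}=0.$$

The differences $\tilde\gamma_t-\gamma_t$ lie in $[0,a/j]\subset[0,\beta]$ and sum to at most $a$. Also $\tilde\gamma_{T+1}=-a$. ∎

### B. Proofs of Propositions 2 and 3

We use Robinson's theorem [2, Theorems 2.1 and 4.1]: under linear independence and the strong second-order condition, a KKT system with a smooth parameter has a locally unique solution that is Lipschitz in the parameter.

**Lemma 1.** *There are $\varepsilon_0,m,M>0$ such that each $(y',d')\in\mathcal K$ has a map $Z(p,d,\rho^z)$, defined when $|p-p'|,|d-d'|,|\rho^z|\le\varepsilon_0$, with these properties. The point $(p,Z)$ satisfies (2a), and any $z$ satisfying (2a) with $|z-z'|\le\varepsilon_0$ equals $Z$. The maps $Z$ and $\Gamma=G^p(p,Z)$ are $M$-Lipschitz, and $\Gamma$ is $m$-strongly monotone in $p$.*

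*Proof.* Robinson's theorem, applied to the problem in $v$, gives $Z$ near $(y',d')$. Let $\Delta$ denote the difference of two such solutions with the same $(d,\rho^z)$. Then $|\Delta y|\lesssim|\Delta p|$, $\Delta\nabla_vL=0$, and $\Delta h=0$. Complementarity gives $\Delta\mu^T\Delta c\ge0$. As the neighborhood shrinks,

$$
\Delta\Gamma^T\Delta p=\Delta x^T\nabla^2_{xx}L(y')\Delta x+\Delta\lambda^T\Delta h+\Delta\mu^T\Delta c+o(|\Delta p|^2).
$$

Rows with $\mu_i'>0$ stay active, so $\Delta x$ is within $o(|\Delta p|)$ of the subspace in (R2). This proves strong monotonicity. A finite cover of $\mathcal K$ by smaller neighborhoods makes the constants uniform. ∎

*Proof of Proposition 2.* Take $\varepsilon\le\varepsilon_0/4$. For each $t$, use Lemma 1 at a pair within $\varepsilon$ of $(y^\circ_t,d_t)$. Let $\mathcal P$ be the compact convex set of sequences $p$ that satisfy the ramp and capacity limits and $\|p-p^\circ\|_\infty\le\varepsilon_0/2$. The strongly monotone variational inequality

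$$\rho^p\in\big(\Gamma_t(p_t,d_t,\rho_t^z)\big)_t+\mathcal N_{\mathcal P}(p)$$

has a unique solution $p(\rho)$. This solution is $(1+M)/m$-Lipschitz in $\|\cdot\|_2$, and $p(\rho^\circ)=p^\circ$.

For small $\varepsilon$ the added bound is inactive. The other constraints are polyhedral, so multipliers satisfying (2b) and (2c) exist. Setting $z_t=Z_t$ defines $y(\rho)$. Conversely, a point with residual $\rho$ within $\varepsilon$ of $y^\circ$ has $z_t=Z_t$ and solves the same inequality. ∎

*Proof of Proposition 3.* Apply Proposition 2 at $y^*$. On the ball $\|y-\hat y\|_2\le\varepsilon_1$, the map $Q$ has norm $O(\varepsilon_1^2)$ and Lipschitz constant $O(\varepsilon_1)$. For small $\varepsilon_1$, the map $y'\mapsto y(\eta+Q(y'))$ is therefore a $\tfrac12$-contraction of this ball into itself. Its fixed points are exactly the QP solutions in the ball. This gives existence, uniqueness, the Lipschitz bound, and

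$$\|y^+-y^*\|_2\le2\Lambda\|\eta+Q(y^*)\|_2.$$

Both estimates in (3) now follow from $|Q_t(y)|\lesssim|y_t-\hat y_t|^2$. ∎

### C. Proof of Theorem 1

We carry the following statement through an induction on $k$: the point $y^k$ has a residual with $\|\rho\|_2\le2\delta$, and $y^k_t,y^k_{t+1},y^{*,k}_t,y^{*,k}_{t+1}$ lie within $\delta^{1/3}$ of one another. It holds for $k=0$.

Assume it for $y=y^{k-1}$. Lemma 1 at $(y^{*,k-1}_t,d_t^{k-1})$ and (4) give $|y_{t+1}-y_t|\lesssim\delta$. Thus $\gamma_t=G^p(y_t)-\rho^p_t$ is bounded and has increments $O(\delta)$.

Apply Proposition 1, append the period $(p_{T+1},z_T)$, drop the first period, and insert the loads $d^k$. Call the result $\tilde y$. By (4) and $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, it has a residual $\tilde\rho$ for horizon $k$ with

$$
\|\tilde\rho\|_\infty\lesssim\delta,\qquad\|\tilde\rho\|_2\lesssim\delta^{1/2},\qquad\text{and}\qquad\|\tilde y-\hat y^k\|_2\lesssim\delta.\tag{7}
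$$

Proposition 2 gives a KKT point $y^*=y^{*,k}$ with $\|\tilde y-y^*\|_2\lesssim\delta^{1/2}$. It is unique in the stated ball because $\varepsilon_1<\varepsilon/2$.

We next interpolate, as Dontchev and Hager [8] do in optimal control. The numbers $e_t=|\tilde p_t-p_t^*|$ satisfy $e_0=0$ and $|e_t-e_{t-1}|\le2\delta$. Hence

$$\max_te_t^3\le\sum_t|e_t^3-e_{t-1}^3|\le6\delta\sum_te_t^2\lesssim\delta^2.$$

By Lemma 1 and (7), $\|\hat y^k-y^*\|_\infty\lesssim\delta^{2/3}$ and $\|\hat y^k-y^*\|_2\lesssim\delta^{1/2}$. Proposition 3 now gives the error bound and $\|Q(y^k)\|_2\lesssim\delta^{7/6}$.

For small $\delta$ it follows that $\|\eta^k+Q(y^k)\|_2\le2\delta$. Both $y^k$ and $y^*$ are within $O(\delta^{1/2})$ of $\tilde y$, whose increments are $O(\delta)$. This closes the induction. By (3), a second exact QP has error and residual $O(\delta^{7/3})$, so it also preserves the induction statement. ∎

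The last period of $\tilde y$ has residual $O(\delta)$ for the single-period problem, with a constant that does not involve $C_0$. Proposition 2 with $T=1$ gives a KKT point of that problem within $O(\delta)$ of $y_T^{k-1}$. This verifies (5) for the second warm-start of [1].

### D. Proofs of Proposition 4 and Theorem 2

In Lemmas 2–4, $0<m\le M$ are arbitrary, $\kappa=M/m$, and constants depend on $n,m,M$. For $mI\preceq H\preceq MI$, define

$$a_g=H^{1/2}e_g/\sqrt{H_{gg}},\qquad\Pi_g=I-a_ga_g^T,$$

where $e_g$ is a coordinate vector. The $a_g$ are unit vectors, and their Gram matrix is at least $I/\kappa$.

Finite length of projection trajectories is known [9], and norms like the next one are used for the Skorokhod problem [10], [11]. We include a proof to obtain uniform constants.

**Lemma 2.** *There is a norm $\Psi\asymp|\cdot|$ with $\Psi(\Pi_g\zeta)+|a_g^T\zeta|\le\Psi(\zeta)$ for all $\zeta$ and $g$.*

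*Proof.* Let $\Psi(\zeta)$ be the supremum of the lengths $\sum_i|\zeta_{i+1}-\zeta_i|$ of finite trajectories $\zeta_0=\zeta$, $\zeta_{i+1}=\Pi_{g_i}\zeta_i$. This is a supremum of seminorms. It satisfies the stated inequality, so $\Psi\gtrsim|\cdot|$.

Call the decrease in $|\zeta_i|^2$ along a trajectory its drop. We show that a trajectory using at most $s$ indices has squared length at most $B_s$ times its drop, with $B_0=0$. Suppose it uses exactly $s$ indices. After subtracting a constant orthogonal component, we may assume that it lies in the span of the corresponding $a_g$.

Cut the trajectory into minimal blocks that use all $s$ indices, followed by a remainder. Put $B=B_{s-1}+1$ and $B'=s\kappa B$. By induction and Cauchy–Schwarz, each block and the remainder have squared length at most $B$ times their drop.

A block starting at $\zeta$ visits all $s$ hyperplanes, so its length is at least each corresponding $|a_g^T\zeta|$. Its drop is therefore at least $|\zeta|^2/B'$. Summing a geometric series bounds the total length by $2B'\sqrt B\,|\zeta_0|$. Since $|\zeta_0|^2$ is at most $B'$ times the total drop, $B_s=4B'^3B$ works. ∎

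**Lemma 3.** *Let $A_0,\dots,A_T\succeq0$ be diagonal, $u_0=u_{T+1}=0$, and $w_t=A_t(u_{t+1}-u_t)$. If $Hu_t+w_{t-1}-w_t=b_t$ for $1\le t\le T$, then $\|u\|_1+\|w\|_\infty\lesssim\|b\|_1$.*

*Proof.* By continuity and linearity, assume that $A_t\succ0$ and that $b$ is a unit vector in a single period $i$. Put $\phi=H^{-1/2}b_i$, and let $\phi_t=\phi$ for $t\ge i$ and $\phi_t=0$ otherwise. Set $\zeta_t=H^{-1/2}w_t+\phi_t$, with $\zeta_{-1}=\zeta_0$ and $\zeta_{T+1}=\zeta_T$. Then $H^{1/2}u_t=\zeta_t-\zeta_{t-1}$, and there are $\theta_{t,g}>0$ with

$$
\zeta_{t+1}-2\zeta_t+\zeta_{t-1}=\sum_g\theta_{t,g}a_ga_g^T(\zeta_t-\phi_t),\qquad0\le t\le T.\tag{8}
$$

This system is definite, so it has only one solution. Rewrite it as

$$
\zeta_t=\frac{\zeta_{t-1}+\zeta_{t+1}+\sum_g\theta_{t,g}(\Pi_g\zeta_t+a_ga_g^T\phi_t)}{2+\sum_g\theta_{t,g}}.
$$

By Lemma 2, the dual norm satisfies $\Psi^*(\Pi_g\zeta+\beta a_g)\le\max\{\Psi^*(\zeta),|\beta|\}$. The right side thus maps the set $\{\max_t\Psi^*(\zeta_t)\le|\phi|\}$ into itself. Brouwer's theorem places the solution in this set, so $\|\zeta\|_\infty+\|w\|_\infty\lesssim1$.

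For $\xi\in\partial\Psi(\zeta)$, Lemma 2 gives $(a_g^T\xi)(a_g^T\zeta)\ge|a_g^T\zeta|$. For $t<i$, convexity and (8) then give

$$\Psi(\zeta_{t+1})-2\Psi(\zeta_t)+\Psi(\zeta_{t-1})\ge|\zeta_{t+1}-2\zeta_t+\zeta_{t-1}|.$$

Summing from $t=0$ yields $\Psi(\zeta_{t+1})-\Psi(\zeta_t)\ge|\zeta_{t+1}-\zeta_t|$. Hence $\sum_{t\le i}|\zeta_t-\zeta_{t-1}|\le\Psi(\zeta_i)$. The same argument for $\zeta-\phi$, starting from the other end, bounds the sum over $t\ge i$ by $\Psi(\zeta_{i-1}-\phi)$. Thus $\|u\|_1\lesssim1$. ∎

**Lemma 4.** *There is $\theta=\theta(n,m,M)>0$ with the following property. Partition $\{1,\dots,T\}$ into at most $N'$ intervals, and retain a subset of the generators on each. Reading $u_0$ and all other entries as zero, define the symmetric matrix $\mathcal L$ by*

$$
u^T\mathcal Lu=\sum_{t=1}^T\big[u_t^T(H_t+B_t)u_t+(u_t-u_{t-1})^TA_{t-1}(u_t-u_{t-1})\big],\tag{9}
$$

*where $A_t,B_t\succeq0$ are diagonal and $mI\preceq H_t\preceq MI$. On each interval, suppose either that $H_t=mI$, or that $B_t=0$ and $H_t$ has oscillation at most $\theta$. Then $\|\mathcal L^{-1}b\|_\infty\lesssim\|b\|_\infty$, with a constant that also depends on $N'$.*

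*Proof.* We use entrywise norms, which changes only the constants. Let $J$ be the set of entries in the end periods of the intervals. Say that a matrix $\mathcal M$ has *bound $K$* if, for every diagonal $D\succeq0$ supported on $J$,

$$u=(\mathcal M+D)^{-1}b\quad\Longrightarrow\quad\|u\|_1+\|Du\|_\infty\le K\|b\|_1.$$

Remove from (9) the at most $nN'$ scalar terms that link retained entries of different intervals. Links to entries read as zero are diagonal terms on $J$. The remaining matrix is block diagonal and has a uniform bound:

- On a block with $H_t=mI$, multiply each equation by the sign of its unknown and sum.
- On any other block, apply Lemma 3 with a fixed $H=H_s$, and absorb $(H_t-H)u_t$ by taking $\theta$ small.

Now restore the links one at a time. Suppose $\mathcal M$ has bound $K$, and add $a\,ss^T$, where $s=e_j-e_{j'}$ and $j,j'\in J$. Put $X=(\mathcal M+D)^{-1}$. Increasing $D_{jj}$ by $\beta$ replaces $X_{ji}$ by $X_{ji}/(1+\beta X_{jj})$. Letting $\beta\to\infty$ in the bound gives $|X_{ji}|\le KX_{jj}$, and likewise for $j'$.

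Let $X^0$ be the same inverse with every $H_t$ replaced by $mI$. Then $X^0/\kappa\preceq X\preceq X^0$. Also $X^0_{jj'}=0$, since the missing link was the only path between $j$ and $j'$. Therefore

$$s^TXs\ge(X_{jj}+X_{j'j'})/\kappa.$$

By the Sherman–Morrison formula, the new solution is $X(b-\sigma s)$, where

$$|\sigma|\le\frac{|s^TXb|}{s^TXs}\le\kappa K\|b\|_1.$$

The new matrix thus has bound $K(1+2\kappa K)$. After all links are restored, symmetry turns the $\ell^1$ bound into the claim. ∎

*Proof of Proposition 4.* Put $e=\|y-y^*\|_\infty$ and $j=\lceil C_2(1+e/\delta)\rceil$, with $C_2$ large. For small $\delta$ we have $\delta j\le1$.

If $\operatorname{dist}(t,\mathcal E)>j$, each single-period limit has slack or multiplier at least $C_2(\delta+e)/N$ at $y^*_t$. So the same rows of $c$ are active in (2a) for $y_t$ and $y^*_t$, and inactive capacity bounds stay inactive. If $p^*_{t,g}=\overline p_g$ in such a period, the two adjacent ramps of $y^*$ are slack. Hence $G^p_g(y^*_t)=-\nu^*_{t,g}$, which gives $\gamma_{t,g}:=G^p_g(y_t)-\rho^p_{t,g}<0$.

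Call $t$ *far* if $\operatorname{dist}(t,\mathcal E)>2j$, and *near* otherwise. We claim that active capacity bounds stay active in far periods. Suppose $p_{t,g}<p^*_{t,g}=\overline p_g$. Then $\omega_{t-1,g}>\omega_{t,g}$, so $\omega_{t-1,g}>0$ or $\omega_{t,g}<0$. By (6) or its time reversal, one of $p_{t\pm j,g}$ is below $\overline p_g-jr_g<\overline p_g-e$. This contradicts $p^*_{t\pm j,g}=\overline p_g$. Lower bounds are symmetric.

Put $u=p-p^*$ and $w=\omega-\omega^*$. We next show that (2b) gives

$$
H_tu_t+(\nu_t-\nu^*_t)+w_{t-1}-w_t=b_t,\qquad\|b\|_\infty\lesssim e^2+\|\rho\|_\infty,\tag{10}
$$

with symmetric $H_t$ whose eigenvalues lie in a fixed interval $[m_1,M_1]\subset(0,\infty)$.

In a near period, let $s=\Gamma(p_t,d_t,0)-\Gamma(p_t^*,d_t,0)-mu_t/2$, with $\Gamma$ and $m$ from Lemma 1. Take $H_t=mI/2+ss^T/(s^Tu_t)$, omitting the last term if $u_t=0$.

In a far period with active rows $\mathcal A$, linearize (2a) at $y_t^*$ and eliminate $z_t-z_t^*$. This gives (10) with the reduced Hessian

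$$
u^TH_tu=\min\{\zeta^T\nabla_{xx}^2L(y_t^*)\zeta:\ \zeta=(u,\zeta_v),\ \nabla h^T\zeta=0,\ \nabla c_{\mathcal A}^T\zeta=0\}.
$$

Consider the compact set of pairs in $\mathcal K$ with $c_{\mathcal A}=0$ and $\mu_i=0$ for $i\notin\mathcal A$. On this set, (R1) and (R2) make the elimination uniformly invertible and the reduced Hessian continuous and positive definite. Since $y^*$ has length at most $N$, the far periods split into boundedly many intervals on which $H_t$ has oscillation at most $\theta(n,m_1,M_1)$.

Delete the far entries at capacity, where $u$ vanishes, and their equations. By monotonicity of normal cones,

$$w_{t,g}(u_{t+1,g}-u_{t,g})\ge0,\qquad(\nu_{t,g}-\nu^*_{t,g})u_{t,g}\ge0.$$

Thus (10) reads $\mathcal Lu=b$, with $\mathcal L$ as in (9), weights in $[0,\infty]$, and $B_t=0$ in far periods. An infinite weight stands for an equality constraint. The solution is then a limit of quadratic penalty solutions, so a bound that is uniform over finite weights suffices.

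Let $\mathcal L_0$ be $\mathcal L$ with $H_t$ replaced by $m_1I$ in the near periods. Lemma 4 gives $\|u^0\|_\infty\lesssim\|b\|_\infty$ for $u^0=\mathcal L_0^{-1}b$. There are $O(j)$ near periods and $\mathcal L\succeq m_1I$, so

$$\|u-u^0\|_2=\|\mathcal L^{-1}(\mathcal L_0-\mathcal L)u^0\|_2\lesssim\sqrt j\,\|b\|_\infty.$$

With Lemma 1, this gives $e\lesssim\sqrt j\,(e^2+\|\rho\|_\infty)$. Since $\sqrt j\,e\lesssim\delta^{1/4}$, the quadratic term can be absorbed:

$$e\lesssim(1+e/\delta)^{1/2}\|\rho\|_\infty.$$

As $\|\rho\|_\infty\lesssim\delta$, we obtain first $e\lesssim\delta$ and then $e\lesssim\|\rho\|_\infty$. ∎

*Proof of Theorem 2.* Proposition 4 and (7), applied to $\tilde y$, give $\|\hat y^k-y^{*,k}\|_\infty\lesssim\delta$. Theorem 1 then gives $\|y^k-\hat y^k\|_\infty\lesssim\delta$. The residual $\eta^k+Q(y^k)$ is therefore $O(\delta^2+\|\eta^k\|_\infty)$ in every period. Apply Proposition 4 to $y^k$. ∎

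### E. Proof of Theorem 3

The first lemma builds power-law solutions, in the spirit of Meyers' example for elliptic equations with rough coefficients [12]. The second realizes their coefficients by switching inequalities.

**Lemma 5.** *Let $U>0$ be smooth on $(0,\infty)$ with $t|U'|+t^2|U''|\lesssim U$. Let $E\ge0$ satisfy $E(0)=0$ and be locally Lipschitz on $[1,\infty)$ with $E+t|E'|\lesssim tU^2$. There are $u_t,w_t\in\mathbb R^2_+$ with $u_0=w_0=0$ such that, for $t\ge1$ and $k_t=w_t-w_{t-1}$,*

$$
\begin{gathered}
u_{t,g}\asymp U(t),\qquad|u_{t+1}-u_t|\lesssim U(t)/t,\qquad|k_t|\lesssim U(t),\\
w_{t,g}(u_{t+1,g}-u_{t,g})=0,\qquad w_t^Tu_t=E(t),\qquad k_t^Tu_t=E(t)-E(t-1).
\end{gathered}
$$

*If also $E$ is $C^2$ with $t|E''|\lesssim U^2$, then $w$ extends to $[1,\infty)$ with $|w^{(i)}|\lesssim t^{1-i}U$ for $i\le2$.*

*Proof.* Choose smooth, nonnegative, $12$-periodic functions with $\chi_1+\chi_2=1$, where $\chi_1=0$ on $[0,4]$ and $\chi_2=0$ on $[6,10]$. Choose smooth $\psi_g$ such that $\psi_g(s)-s$ is $12$-periodic and, modulo $12$, $\psi_1'$ and $\psi_2'$ are supported in $[1,3]$ and $[7,9]$, respectively. Set

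$$u_{t,g}=U\big(e^{\psi_g(\log t)}\big),\qquad w_{t,g}=\chi_g(\log t)E(t)/u_{t,g}.$$

The size bounds follow by differentiation. If $w_{t,g}>0$, then $\psi_g$ is constant on $[\log t,\log(t+1)]$, so $u_{t+1,g}=u_{t,g}$. Hence $w_t^Tu_{t+1}=w_t^Tu_t=E(t)$, which gives the identities. ∎

**Lemma 6.** *Given $m,M>0$, there are $K>0$, unit vectors $b_1,\dots,b_J\in\mathbb R^2$, and a Lipschitz map $S:\mathbb R^4\to\mathbb R^J_+$ with $S(0)=0$, such that*

$$\Phi(\xi,\sigma)=m\xi+K\sum_j(b_j^T\xi-\sigma_j)_+b_j$$

*satisfies $\Phi(0,S(u,k))=0$ and $\Phi(u,S(u,k))=k$ whenever $k^Tu\ge2m|u|^2$ and $|k|\le M|u|$.*

*Proof.* Take equally spaced $b_j$ with neighbors at distance at most $c_0=m/(2M+2m)$. Write $k'=k-mu=\sum_j\theta_jb_j$ with nonnegative coefficients, using only the two neighbors that enclose $k'$. The $\theta_j$ are Lipschitz in $k'$, and $\theta_j\le|k'|\le(M+m)|u|$.

Since $k'^Tu\ge2c_0|k'||u|$, we have $b_j^Tu\ge c_0|u|$ whenever $\theta_j>0$. Take $K=(M+m)/c_0$ and $S_j=(b_j^Tu-\theta_j/K)_+$. Then $S_j\ge0$ and $K(b_j^Tu-S_j)_+=\theta_j$ for every $j$. ∎

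*Step 1: profiles.* Fix $\alpha\in(\frac14,\frac12)$ with $a'=(2-\alpha^2)/(1+\alpha)<a$. This is possible because $a'\to7/6$ as $\alpha\to1/2$. Note that $a'<11/6$. Constants may now depend on $\alpha$. Put $\tau=1/T$ and $\ell=T^{\alpha/(1+\alpha)}\le\tau^{-1/3}$. Apply Lemma 5 to

$$
\begin{aligned}
U_A&=\tau t\,(1+t/\ell)^{-1-\alpha},&E_A&=tU_A^2,\\
U_B&=(\tau\ell)^2(t/\ell)^{-\alpha}(1+t/\ell)^{-\alpha},&E_B&=c_2\,tU_B^2\,(1-t/\ell)_+,
\end{aligned}
$$

where $c_2>0$ is small. Direct calculation, using $2\alpha<1<4\alpha$, gives

$$
\begin{gathered}
U_A\le\tau\min\{t,\ell\}\le\tau^{2/3},\qquad U_A(T)\asymp\tau,\qquad U_A^2/U_B=\big(t/(t+\ell)\big)^{2+\alpha},\\
\|U_B\|_2\lesssim\tau^2\ell^{5/2}\le\tau^{7/6},\qquad U_B(1)\asymp\tau^{a'}.
\end{gathered}\tag{11}
$$

Since $tE_A'/E_A\ge1-2\alpha$, we have $(k^A_t)^Tu^A_t\gtrsim U_A(t)^2$. Summing also gives $\|u^A\|_2^2\lesssim E_A(T)\asymp\tau$.

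Put $\bar k^B_t=k^B_t+(u^A_{t,1})^2e_1$. Then $|\bar k_t^B|\lesssim U_B(t)$, and we claim that $(\bar k^B_t)^Tu^B_t\gtrsim U_B(t)^2$. For a small $c_1$ and $t\le c_1\ell$, this follows from $tE_B'/E_B\ge(1-2\alpha)/2$. For $t>c_1\ell$, (11) gives $(u^A_{t,1})^2u^B_{t,1}\gtrsim U_B(t)^2$. That term dominates $|E_B(t)-E_B(t-1)|\lesssim c_2U_B(t)^2$ once $c_2$ is small.

Lemma 6 therefore applies to all pairs $(-u^A_t,-k^A_t)$ and $(u^B_t,\bar k^B_t)$, with $m,M$ independent of $T$. Define

$$\sigma^A_t=S(-u^A_t,-k^A_t),\qquad\sigma^B_t=S(u^B_t,\bar k^B_t),\qquad\sigma_0=0.$$

*Step 2: the model.* Let $p=(p^A,p^B)\in\mathbb R^4$, $v=(\xi,\pi',\sigma',s)$, and $d=(q,\pi,\sigma)$. Define

$$
\begin{gathered}
f=\tfrac m2|\xi|^2+\pi'^T\xi+\tfrac K2|s|^2+\xi^B_1(\xi^A_1)^2,\qquad h=(p-\xi,\pi',\sigma'),\\
c^X_j=b_j^T\xi^X-\sigma'^X_j-s^X_j\qquad(X\in\{A,B\},\ 1\le j\le J).
\end{gathered}
$$

Condition (2a) with zero residual determines $z$ as a locally Lipschitz function of $(p,d)$. It gives $\xi=p-q$ and

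$$
G^p=\pi+\big(\Phi(\xi^A,\sigma^A),\Phi(\xi^B,\sigma^B)\big)+\nabla_\xi\big[\xi^B_1(\xi_1^A)^2\big].\tag{12}
$$

Condition (R1) always holds, and (R2) holds when $|\xi|\le m/8$. Let $\mathcal K$ consist of these pairs with $d$ in a large fixed closed ball.

*Step 3: the data.* Label the periods of horizon $0$ by $0,\dots,T-1$, with initial output $p_{-1}=0$. Label those of horizon $1$ by $1,\dots,T$. Choose a common ramp limit $r_0\asymp\tau$ that is at least twice every increment of $u^A$ and $u^B$. Take the capacity box large enough to be inactive.

Put $w=(w^A,w^B)$ and $q_0=0$. Let $q_{t+1,g}-q_{t,g}$ equal $r_0$ if $w_{t,g}>0$, and zero otherwise. By Lemma 5, each of the sequences

$$q,\qquad q-(u^A,0),\qquad q+(0,u^B)$$

satisfies the ramp limits, and its upper limit binds wherever $w_{t,g}>0$. Define

$$
\omega^\circ_t=(T-1-t)(t/T)^2w^A_t,\qquad\omega^*_t=\omega^\circ_t+w^A_t,\qquad\pi_t=(\omega^*_t-\omega^*_{t-1},0),\qquad\pi_0=0.
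$$

Both multiplier sequences are nonnegative for $t<T$ and vanish where $w^A$ does. Moreover, $\omega^\circ_{T-1}=\omega^*_T=0$.

The $i$th derivative of $(T-1-t)(t/T)^2$ is $O(\tau t^{2-i})$, and $tU_A(t)\lesssim1$ for $t\le T$. Lemma 5 thus shows that $\omega^*$ has second differences $O(\tau)$. Hence $q,\pi,\sigma$ start at zero and have increments $O(\tau)$. They are bounded, and (4) holds with $\delta\asymp\tau$ and no forecast revision.

*Step 4: the exact solutions.* On horizon $0$, take $\xi=(-u^A,0)$ with ramp multipliers $(\omega^\circ,0)$ and a zero initial multiplier. By (12), the only residual is $(u^A_{t,1})^2$, in the row of $p^B_1$. Its norm $\|\cdot\|_2$ is $O(\tau^{7/6})$ by (11). Proposition 2 gives a KKT point $y^0$ whose $\xi$-component $\hat\xi$ satisfies

$$\|\hat\xi-(-u^A,0)\|_2\lesssim\tau^{7/6}.\tag{13}$$

Its pairs lie in $\mathcal K$ and its increments are $O(\tau)$, so Theorem 1 applies.

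The dispatched output is $O(\tau^{7/6})$, which is much smaller than $r_0$, and $q_1=0$. Therefore $\xi=0$ with ramp multipliers $(\omega^*,0)$ is a KKT point of horizon $1$. It is within $O(\tau^{1/2})$ of the warm-start in $\|\cdot\|_2$, so it is $y^{*,1}$.

*Step 5: the QP.* The $\xi$-component of the warm-start is $\hat\xi_t$ for $t<T$. Its last entry $\hat\xi_T$ is $O(\tau)$ by (5), (11), and (13). The QP differs from (1) only in replacing the cubic term by its quadratic Taylor polynomial at $\hat\xi_t$. At $\xi=(0,u^B_t)$, that polynomial has partial derivatives

$$
\partial_{\xi^B_1}=-(\hat\xi^A_{t,1})^2,\qquad\partial_{\xi_1^A}=2\hat\xi^A_{t,1}\big(u^B_{t,1}-\hat\xi^B_{t,1}\big).
$$

Take $p=q+(0,u^B)$ with ramp multipliers $(\omega^*,w^B)$, and determine $z$ from the linearized (2a). Note that $w^B_T=0$. By the choice of $\sigma^B$, this point solves the QP with a residual whose only entries are

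$$
(u^A_{t,1})^2-(\hat\xi^A_{t,1})^2\qquad\text{and}\qquad2\hat\xi^A_{t,1}\big(u^B_{t,1}-\hat\xi^B_{t,1}\big).
$$

By (11) and (13), these have norm $O(\tau^{2/3}\tau^{7/6})$ over $t<T$, and they are $O(\tau^2)$ at $t=T$. The point lies in the ball of Proposition 3, so the exact QP solution is within $O(\tau^{11/6})$ of it. Consequently,

$$|p^1_1-p^{*,1}_1|\ge|u^B_1|-O(\tau^{11/6})\gtrsim\tau^{a'}.$$

Since $a'<a$ and $\delta\asymp\tau$, the error exceeds $\delta^a$ for large $T$. ∎
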